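# Beyond Leave-One-Out: Exact Worst-Case Generalization of Full-Batch GD on Strongly Convex Objectives

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how well full-batch Gradient Descent (GD) generalizes when the loss is non-negative and $\beta$-smooth, possibly nonconvex, and the empirical risk on $n$ samples is $\gamma$-strongly convex with high probability. Nikolakakis, Haddadpour, Karbasi and Kalogerias analyze strongly convex objectives through the leave-one-out curvature $\gamma-\beta/n$, which vanishes when the condition number $\kappa=\beta/\gamma$ reaches $n$. We show that it can be replaced by $\gamma-\beta/n^2$, and that the threshold $\kappa=n^2$ is exact. For $\kappa<n^2$, the expected test loss at convergence is at most
$$\frac{(n+\kappa)^2}{n^2-\kappa}$$
times the expected training loss. We construct least-squares problems that attain this factor, constant included, for every $n$ and every $\kappa=mn/(n+1-m)$ with $m=1,\dots,n-1$. At $\kappa=n^2$, the same construction makes GD drive the training loss to zero while multiplying the test loss by $n+1$. We also show that the threshold is only $n$ under the Polyak–Łojasiewicz condition, and we find the worst case up to constants when each loss is strongly convex.

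**Keywords:** Full-Batch GD, Generalization Error, Lower Bounds, Strongly Convex Objectives

## 1 Introduction

Stability bounds the generalization error of an algorithm by its sensitivity to one training example [2, 3]. For non-negative smooth losses, gradients are controlled by loss values. Stability bounds can then scale with the training error instead of a Lipschitz constant [4, 5, 6]. Nikolakakis et al. [1] developed such bounds for full-batch GD.

In the strongly convex case, their analysis asks for curvature of the objective only. The individual losses may be flat or nonconvex. It compares two runs whose datasets share $n-1$ examples, and it uses the curvature of the shared part,
$$\gamma_{loo}=\max\{\gamma-\beta/n,\,0\}.$$
For $\kappa\ge n$ this gives no contraction, and beyond that point the shared part need not even be convex. The same scale $\kappa\asymp n$ limits the known bounds under the Polyak–Łojasiewicz (PL) condition [7]. This suggests the following question: "What exactly does the curvature of the training objective guarantee about the test loss, and when does the guarantee end?"

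We show that the guarantee ends at $\kappa=n^2$. The upper bound compares $n+1$ runs with their common centroid. The lower bound is a family of quadratic losses on the lattice of subsets of the example space, for which the upper bound is an equality. Table 1 summarizes the results.

| Curvature assumption | Worst-case $\epsilon_{\rm gen}/\epsilon_{\mathbf c}$ at convergence | Finite exactly when |
|---|---|---|
| PL objective | at most $\dfrac{2\kappa}{n-\kappa}$ | $\kappa<n$ |
| Strongly convex objective | $\dfrac{(n+\kappa)^2}{n^2-\kappa}-1$ | $\kappa<n^2$ |
| Strongly convex loss | $\Theta\Big(\min\Big\{\dfrac\kappa n+\dfrac{\kappa^2}{n^2},\ \kappa\Big\}\Big)$ | always |

*Table 1: Here $\epsilon_{\mathbf c}$ is the expected minimum of the empirical risk. The middle row is exact at $\kappa=mn/(n+1-m)$. For $n\ge5$ it is tight up to an absolute constant at every other $\kappa<n^2$.*

## 2 Related Work and Contributions

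Bounds of order $(\kappa/n)\epsilon_{\mathbf c}$ are known for regularized convex losses [4, 5] and for PL objectives [7], when $\kappa$ is below a constant multiple of $n$. For ridge regression, leave-one-out arguments give a factor of the form $(1+\kappa/n)^2$ [9, 10]. There the regularizer keeps its curvature when an example is removed. For Lipschitz losses, curvature of the objective gives bounds at every $\kappa$ [8], but these do not vanish with the training error.

The closest result is [1, Theorems 12–14]. It gives order $\sqrt{\log n}/n$ after $\Theta(\log n)$ iterations, with a bound that grows if training continues.

Lower bounds for GD on smooth convex losses appear in [11, 12]. In particular, [12] matches the rate $L^2/(\gamma n)$ up to a constant for strongly convex losses whose gradients are bounded by $L$ along the path. Failures of empirical risk minimization in Lipschitz convex problems are studied in [13, 14]. To our knowledge, neither the exact worst case nor the threshold $n^2$ was known.

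Our contributions are as follows.

- **Exact examples.** We attain our bounds on both generalization and stability with equality, and we show that no bound proportional to the training error exists for $\kappa\ge n^2$ (Theorems 9 and 10).
- **Upper bounds without leave-one-out convexity.** We prove the matching bound at convergence (Theorem 4) and a path-dependent bound with rate $\gamma-\beta/n^2$ (Theorem 7). The convex bound of [1] then extends to nonconvex losses with a convex objective, for up to $n^2$ iterations.
- **Neighboring assumptions.** We locate the threshold under the PL condition (Proposition 6) and find the order of the worst case for strongly convex losses (Theorem 11).

Several ingredients have classical counterparts. The spread of leave-one-out solutions around their mean is, up to scale, the jackknife variance [15]. Exponentially many sample-dependent directions are a standard lower-bound device [13], and we bound an eigenvalue by Barta's method [16]. Our examples behave like an idealized regression with $m$ parameters. Their minimizers average the interpolators of $m$-subsets, as in [17]. Their test-to-training ratio is a form of the generalized cross-validation factor [18]. Their excess risk has the form $m/(n+1-m)$ of Mourtada's lower bound for linear regression [19].

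## 3 Problem Statement

Let $n\ge2$, and let $z_0,z_1,\dots,z_n$ be i.i.d. from $\mathcal D$. Let $S_j$ be this list with $z_j$ removed. The training set is $S=S_0$, and $z_0$ is the test example. For $w\in\mathbb R^d$, write
$$f_j(w)=f(w,z_j),\qquad R_j(w)=R_{S_j}(w)=\frac1n\sum_{i\ne j}f_i(w),\qquad R^*=\inf_w\mathbb E f(w,z_0).$$
As in [1], we assume that $R_S$ has a minimizer $W_S^*$. Full-batch GD starts at a fixed $W_1$ and sets $W_{t+1}=W_t-\eta_t\nabla R_S(W_t)$.

**Assumption 1 (Smooth Loss).** For every $z$, the function $f(\cdot,z)$ is non-negative and has a $\beta$-Lipschitz gradient.

**Assumption 2 (Strongly Convex Objective).** With probability at least $1-\delta$, the objective $R_S$ is $\gamma$-strongly convex. We write $\kappa=\beta/\gamma$, and $\gamma=0$ means convex.

The allowance $\delta>0$ is necessary to distinguish curvature of the objective from curvature of the loss. If $\delta=0$, then almost every individual loss is already $\gamma$-strongly convex (Appendix A.1). Our main examples allow any $\delta>0$, however small. Theorem 11 treats $\delta=0$.

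Let $G$ be the event that all of $R_0,\dots,R_n$ are $\gamma$-strongly convex, so $\mathbb P(G^c)\le(n+1)\delta$. Write $\mathbb E_G[Y]=\mathbb E[Y\mathbf 1_G]$.

**Definition 1 (Errors).** For a symmetric deterministic algorithm $A$, set
$$\epsilon_{\rm gen}=\mathbb E_G[f(A(S),z_0)-R_S(A(S))],\qquad \epsilon_{\rm stab}=\mathbb E_G\|A(S)-A(S_1)\|^2,$$
$$\epsilon_{\mathbf c}=\mathbb E_G[R_S(W_S^*)],\qquad D^2=\mathbb E_G\|W_1-W_S^*\|^2 .$$

For $\delta=0$ these are the quantities of [1]. In general, if the test loss has second moment at most $B^2$, the event $G^c$ adds at most $B\sqrt{(n+1)\delta}$ to its mean. Our lower bounds hold with or without the restriction to $G$. Since $\epsilon_{\mathbf c}\le R^*$, a bound on $\epsilon_{\rm gen}$ at $W_S^*$ also bounds the excess risk, up to the same addition.

**Definition 2 (Worst Case).** Let $\Gamma_\delta(n,\kappa)$ be the smallest $C$ such that $A(S)=W_S^*$ satisfies $\epsilon_{\rm gen}\le C\epsilon_{\mathbf c}$ on every problem obeying Assumptions 1 and 2, in every dimension. It is $\infty$ if no finite $C$ works. For $\kappa<n^2$, define
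$$\Psi(n,\kappa)=\frac{(n+\kappa)^2}{n^2-\kappa}-1=\frac{\kappa(2n+1+\kappa)}{n^2-\kappa}.$$

## 4 Symmetric Algorithm and Convex Objective

We start with a deterministic statement. Fix $z_0,\dots,z_n$, a set $J\subseteq\{0,\dots,n\}$ of size $q+1\ge2$, and points $(w_j)_{j\in J}$. Let $\operatorname{avg}$ denote the average over $j\in J$, and define
$$c=\operatorname{avg}w_j,\qquad a=\operatorname{avg}R_j(w_j),\qquad b=\operatorname{avg}f_j(w_j),$$
$$x=\sqrt{\operatorname{avg}R_j(c)},\qquad r=\sqrt{\tfrac\beta2\operatorname{avg}\|w_j-c\|^2},\qquad \omega=\sqrt{n/q}.$$
When $w_j=A(S_j)$, the numbers $a$ and $b$ are the average training and test losses.

**Lemma 3 (Centroid Inequalities).** Under Assumption 1, suppose that $R_j$ is $\gamma$-strongly convex for all $j\in J$, where $\gamma\ge0$. Then
$$\sqrt b\le\omega x+r,\qquad x^2+\frac\gamma\beta r^2\le a+\frac{2\omega xr}{n}.\tag{1}$$
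If also each $w_j$ minimizes $R_j$ and $\kappa<nq$, then
$$b\le\frac{(n+\kappa)^2}{nq-\kappa}\,a,\qquad r^2\le\frac{\kappa^2}{nq-\kappa}\,a.\tag{2}$$

The proofs for this section are in Appendix A. Comparing two datasets corresponds to $q=1$ and requires $\kappa<n$. Each further dataset extends the range by $n$. Using all of them gives the next result.

**Theorem 4 (Generalization/Stability — Strongly Convex Objective).** Under Assumptions 1 and 2 with $\kappa<n^2$, the minimizer $A(S)=W_S^*$ satisfies
$$\epsilon_{\rm gen}\le\Psi(n,\kappa)\,\epsilon_{\mathbf c},\qquad \epsilon_{\rm stab}\le\frac{4(n+1)}{n\beta}\cdot\frac{\kappa^2}{n^2-\kappa}\,\epsilon_{\mathbf c}.\tag{3}$$

Under memorization, the lemma gives a guarantee that does not need Assumption 2.

**Corollary 5 (Memorization).** Under Assumption 1, for every distribution and every $\gamma>0$,
$$\mathbb P\big(R_S\text{ is }\gamma\text{-strongly convex},\ R_S(W_S^*)=0,\ f(W_S^*,z_0)>0\big)\le\frac{1+\kappa/n}{n+1}.$$

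This has the form of the scenario bound $d/(n+1)$ of Calafiore and Campi [20], with $1+\kappa/n$ in place of the dimension.

It is observed in [1] that, for PL objectives, interpolation forces zero population risk when $\beta\le n\mu/4$. Keeping track of constants in the argument of Lei and Ying [7] gives the exact threshold.

**Proposition 6 (PL Objective).** Under Assumption 1, let $J=\{0,\dots,n\}$ and let $w_j$ minimize $R_j$. Suppose that $\|\nabla R_j\|^2\ge2\mu(R_j-R_j(w_j))$ everywhere, for every $j$. If $\kappa=\beta/\mu<n$, then
$$b\le\frac{n+\kappa}{n-\kappa}\,a.$$
At $\kappa=n$ there is a problem on which every empirical risk is $\mu$-PL, and GD converges to zero training loss and positive population risk.

Thus strong convexity tolerates a condition number $n$ times larger than the PL condition does.

## 5 Full-Batch GD

We first bound the errors along the optimization path. We then give the matching examples.

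### 5.1 Path-Dependent Upper Bounds

**Theorem 7 (Stability/Generalization — GD).** Let Assumptions 1 and 2 hold with $\gamma\ge0$, and let $0\le\eta_t\le2/(\beta+\gamma)$. Set $\theta=1$ if $\gamma\ge\beta/n^2$, and $\theta=2$ otherwise. Define
$$\gamma_*=\gamma-\frac{\theta\beta}{n^2},\qquad \alpha_t=\mathbb E_G[R_S(W_t)],\qquad P_T=\frac\beta n\sum_{t=1}^T\eta_t\sqrt{\alpha_t}\prod_{s=t+1}^T(1-\eta_s\gamma_*).$$
Then $A(S)=W_{T+1}$ satisfies
$$\epsilon_{\rm stab}\le\frac{4(n+1)}{n\beta}P_T^2,\qquad \sqrt{\mathbb E_Gf(W_{T+1},z_0)}\le\sqrt{\alpha_{T+1}}+\Big(1+\frac\theta n\Big)P_T .$$

**Corollary 8 (Fixed Step Size).** Let Assumptions 1 and 2 hold.

(i) If $\kappa<n^2$ and $\eta_t=2/(\beta+\gamma)$, then for every $T$,
$$\sqrt{\mathbb E_Gf(W_{T+1},z_0)}\le\frac{n+\kappa}{\sqrt{n^2-\kappa}}\sqrt{\epsilon_{\mathbf c}}+\Big(\frac{\kappa-1}{\kappa+1}\Big)^T\sqrt{\frac{\beta D^2}2}.$$

(ii) If $\gamma=0$, $\eta_t=1/(2\beta)$ and $1\le T\le n^2$, then
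$$\epsilon_{\rm gen}\le60\Big(\frac1n+\frac T{n^2}\Big)(\beta D^2+T\epsilon_{\mathbf c}).$$

Both results are proved in Appendix B. The bound in (i) decreases with $T$ and has no logarithmic factor. The bound in (ii) is that of [1, Theorem 11] up to a constant, without convexity of the individual losses.

### 5.2 Lower Bounds: Strongly Convex Objective

**Theorem 9 (Exact Examples).** Let $1\le m\le n<N$ be integers, and set
$$\kappa_m=\frac{mn}{n+1-m}.$$
There is a non-negative, convex, quadratic, $1$-smooth loss on the example space $[N]=\{1,\dots,N\}$, with $f(0,z)=1/2$ for all $z$, that has the following property. Whenever $z_0,\dots,z_n$ are distinct, the smallest eigenvalue of $\nabla^2R_S$ is $1/\kappa_m$, and
$$R_S(W_S^*)=\frac{n-m}{2n},\qquad f(W_S^*,z_0)=\frac{n+1}{2(n+1-m)},\qquad \|W_S^*-W_{S_1}^*\|^2=\frac{2m^2}{n(n+1-m)}.\tag{4}$$

Under the uniform distribution, Assumption 2 holds with $\kappa=\kappa_m$ and $\delta\le n^2/(2N)$. Take $W_S^*$ to be the limit of GD from $0$ with a fixed step size in $(0,2)$. Then the expectations of the three quantities in (4) converge to the displayed values as $N\to\infty$. For $m=n$, every sample is interpolated.

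The proof is in Appendix C. The identities
$$n+\kappa_m=\frac{n(n+1)}{n+1-m},\qquad n^2-\kappa_m=\frac{n(n+1)(n-m)}{n+1-m}\tag{5}$$
show that, for $m<n$, the values in (4) give **equality in both bounds of (3)**. The excess risk is also nearly extremal. Since $R^*\le1/2$, it is in the limit at least $\kappa_m/(2n)$, which is at least half of $\Psi(n,\kappa_m)\epsilon_{\mathbf c}$.

For $m=n$ the condition number is exactly $n^2$. GD sends the training loss to zero at a linear rate, while the test loss goes from $1/2$ to $(n+1)/2$. The bound of Corollary 5 equals one and is attained in the limit. Also $\gamma_*=0$ here, and Theorem 7 would be false with any positive number in its place.

**Theorem 10 (Worst Case — Strongly Convex Objective).** For every $\delta>0$:

(i) $\Gamma_\delta(n,\kappa_m)=\Psi(n,\kappa_m)$ for $m=1,\dots,n-1$.

(ii) $\Gamma_\delta(n,\kappa)$ is finite if and only if $\kappa<n^2$.

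(iii) There is an absolute constant $c_0>0$ such that $c_0\Psi\le\Gamma_\delta\le\Psi$ for all $n\ge5$ and $1\le\kappa<n^2$. Moreover, $\Gamma_\delta/\Psi\to1$ whenever $\kappa\to\infty$ and $\kappa/n^2\to0$.

We prove Theorem 10 in Appendix D.

### 5.3 Lower Bounds: Strongly Convex Loss

The case $\delta=0$ is that of individually strongly convex losses, and it includes convex losses with weight decay.

**Theorem 11 (Worst Case — Strongly Convex Loss).** For all $n\ge2$ and $\kappa\ge1$, with absolute implied constants,
$$\Gamma_0(n,\kappa)=\Theta\Big(\min\Big\{\frac\kappa n+\frac{\kappa^2}{n^2},\ \kappa\Big\}\Big).$$

The proof is in Appendix E. For $\kappa\le n^2/2$, curvature of every loss improves the worst case by at most a constant factor over curvature of the objective. The two assumptions separate only as $\kappa$ approaches $n^2$.

## 6 Conclusion

The strongly convex analysis of [1] extends from $\kappa<n$ to $\kappa<n^2$. In this range the test loss at convergence is at most $(n+\kappa)^2/(n^2-\kappa)$ times the training loss, in expectation. Least-squares examples attain this factor and show that the range cannot be enlarged.

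Two questions remain. Between the values $\kappa_m$, we have not determined the exact worst case for fixed $n$. Our examples have dimension $\sum_{k=1}^m\binom Nk$, and we do not know whether the threshold is still $n^2$ in dimension polynomial in $n$.

## Appendix A: Proofs for Sections 3 and 4

### A.1 Two facts about Assumption 2

*The case $\delta=0$.* Fix $u,v\in\mathbb Q^d$. The variables
$$Y_i=\langle\nabla f_i(u)-\nabla f_i(v),u-v\rangle-\gamma\|u-v\|^2,\qquad i=1,\dots,n,$$
are i.i.d., and their sum is non-negative almost surely. Hence $\mathbb P(Y_1<0)^n=0$. A countable union over $u,v$ and continuity show that almost every loss is $\gamma$-strongly convex.

*Leave-one-out convexity can fail for every $\delta>0$.* Index the coordinates by the $(n-1)$-subsets $U$ of $[N]$, draw $z$ uniformly from $[N]$, and let
$$f(w,z)=\frac12\sum_{U\not\ni z}w_U^2+\frac1{2n}\sum_U(1+\cos w_U).$$
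If $S$ has $n$ distinct elements, every $U$ misses one of them. So $R_S$ is $1/(2n)$-strongly convex, and we may take $\kappa=2n+1$. However, the sum of the losses over an $(n-1)$-subset $U$ has negative curvature along $w_U$ at the origin.

### A.2 Proof of Lemma 3

Let $g$ be non-negative and $\beta$-smooth. A gradient step of size $1/\beta$ decreases $g$ by at least $\|\nabla g\|^2/(2\beta)$, so $\|\nabla g\|^2\le2\beta g$. This is the self-bounding property [4]. Inserting it into the quadratic upper bound for $g$ gives
$$\sqrt{g(v)}\le\sqrt{g(u)}+\sqrt{\beta/2}\,\|v-u\|.\tag{6}$$

By non-negativity, $nR_j(c)\ge\sum_{i\in J\setminus\{j\}}f_i(c)$. Averaging over $j\in J$ gives
$$\operatorname{avg}f_j(c)\le\omega^2x^2,\qquad \operatorname{avg}\|\nabla f_j(c)\|^2\le2\beta\omega^2x^2.\tag{7}$$
The first inequality in (1) follows from (6), (7) and Minkowski's inequality.

Let $F=\sum_{i=0}^nf_i$, so that $R_j=(F-f_j)/n$. Strong convexity gives
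$$R_j(w_j)\ge R_j(c)+\frac1n\langle\nabla F(c)-\nabla f_j(c),\,w_j-c\rangle+\frac\gamma2\|w_j-c\|^2.$$
Average over $j$. The term containing $\nabla F(c)$ vanishes, because $\operatorname{avg}(w_j-c)=0$. By Cauchy–Schwarz and (7),
$$\operatorname{avg}\langle\nabla f_j(c),w_j-c\rangle\le2\omega xr.$$
This proves the second inequality in (1).

Now suppose that $w_j$ minimizes $R_j$. Strong convexity at $w_j$ gives $x^2\ge a+r^2/\kappa$. Together with (1), this yields
$$r\le\frac{\kappa\omega x}n .$$
Completing the square in $r$ in (1) yields
$$a\ge x^2-\frac{2\omega xr}n+\frac{r^2}\kappa\ge x^2\Big(1-\frac\kappa{nq}\Big).$$
Hence $\omega^2x^2\le n^2a/(nq-\kappa)$. Both bounds in (2) follow, since $\sqrt b\le(1+\kappa/n)\omega x$. $\square$

### A.3 Proof of Theorem 4 and Corollary 5

Take $J=\{0,\dots,n\}$ and $w_j=A(S_j)$ for a symmetric algorithm $A$. The event $G$ is invariant under permutations of the examples. The average of $\|w_i-w_j\|^2$ over ordered pairs $i\neq j$ equals $\frac{2(n+1)}n\operatorname{avg}\|w_j-c\|^2$. Exchangeability therefore gives
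$$\mathbb E_Ga=\mathbb E_GR_S(A(S)),\qquad \mathbb E_Gb=\mathbb E_Gf(A(S),z_0),\qquad \epsilon_{\rm stab}=\frac{4(n+1)}{n\beta}\mathbb E_Gr^2.\tag{8}$$
Theorem 4 follows from (2) with $q=n$.

For the corollary, let $J$ consist of those $j$ for which $R_j$ is $\gamma$-strongly convex and its minimizer $w_j$ satisfies $R_j(w_j)=0$ and $f_j(w_j)>0$. If $|J|>1+\kappa/n$, then (2) applies with $a=0$ and gives $b=0$, a contradiction. So $|J|\le1+\kappa/n$ always. The probability in question is $\mathbb P(0\in J)=\mathbb E|J|/(n+1)$. $\square$

### A.4 Proof of Proposition 6

For $i\ne j$ we have $R_i=R_j+(f_j-f_i)/n$ and $\nabla R_j(w_j)=0$. The PL inequality gives
$$R_i(w_j)-R_i(w_i)\le\frac{\|\nabla f_j(w_j)-\nabla f_i(w_j)\|^2}{2\mu n^2}.$$
Average over ordered pairs. The left side becomes $(b-a)/n$. On the right, the cross term vanishes because $\sum_{i\ne j}\nabla f_i(w_j)=0$. Self-bounding then gives $b-a\le\kappa(a+b)/n$, which is the claim.

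For the example, take $f(w,z)=\frac\beta2(w_z-1)^2$ with $z$ uniform on $[N]$ and $N>n$. Every observed coordinate has empirical frequency at least $1/n$, so every $R_S$ is $(\beta/n)$-PL with minimum zero. GD from $0$ with step size $1/\beta$ converges to a minimizer and leaves the loss at $\beta/2$ on every unobserved example. $\square$

## Appendix B: Path-Dependent Bounds: Proof of Theorem 7 and Corollary 8

Work on $G$ with $J=\{0,\dots,n\}$, so $\omega=1$. Let $w_{j,t}$ be the GD iterates on $S_j$, and let $c_t,a_t,b_t,x_t,r_t$ be the corresponding quantities of Section 4. Note that $r_1=0$.

For a $\gamma$-strongly convex, $\beta$-smooth function $R_j$, the map $w\mapsto\nabla R_j(w)-\frac{\beta+\gamma}2w$ is $\frac{\beta-\gamma}2$-Lipschitz. Hence $\Phi_j(w)=w-\eta_t\nabla R_j(w)$ is $(1-\eta_t\gamma)$-Lipschitz for $\eta_t\le2/(\beta+\gamma)$.

The point $y=c_t-\eta_t\nabla F(c_t)/n$ does not depend on $j$, and
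$$w_{j,t+1}-y=\Phi_j(w_{j,t})-\Phi_j(c_t)+\frac{\eta_t}n\nabla f_j(c_t).$$
The centroid minimizes the mean squared distance. So Minkowski's inequality and (7) give
$$r_{t+1}\le(1-\eta_t\gamma)r_t+\frac{\beta\eta_t}nx_t .$$

The second inequality in (1) can be written as
$$\Big(x_t-\frac{r_t}n\Big)^2\le a_t+\Big(\frac1{n^2}-\frac\gamma\beta\Big)r_t^2 .$$
It implies $x_t\le\sqrt{a_t}+\theta r_t/n$. Consequently,
$$r_{t+1}\le(1-\eta_t\gamma_*)r_t+\frac{\beta\eta_t}n\sqrt{a_t},\qquad \sqrt{b_t}\le\sqrt{a_t}+\Big(1+\frac\theta n\Big)r_t .$$
Take $L^2$ norms on $G$ and solve the recursion. This gives $(\mathbb E_Gr_{T+1}^2)^{1/2}\le P_T$, and (8) completes the proof of Theorem 7.

For Corollary 8(i), the same contraction gives
$$\|W_{T+1}-W_S^*\|\le\Big(\frac{\kappa-1}{\kappa+1}\Big)^T\|W_1-W_S^*\|.$$
Combine this with (6), Minkowski's inequality and Theorem 4.

For (ii), let $M=\beta D^2+T\epsilon_{\mathbf c}$. The standard rate of GD on a smooth convex function is
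$$R_S(W_{t+1})-R_S(W_S^*)\le\frac{\|W_1-W_S^*\|^2}{2\eta t}.$$
Together with smoothness at $W_1$, it gives $\alpha_t\le2M/t$ for $1\le t\le T+1$. Each product in $P_T$ is at most $(1+n^{-2})^T\le e$, so $P_T\le e\sqrt{2MT}/n$. Since $1+2/n\le2$,
$$\epsilon_{\rm gen}\le4\sqrt{\alpha_{T+1}}P_T+4P_T^2\le\frac{8eM}n+\frac{8e^2MT}{n^2}.\qquad\square$$

## Appendix C: Exact Examples: Proof of Theorem 9

### C.1 The loss

A parameter $w$ has one coordinate $w(U)$ for each $U\subseteq[N]$ with $1\le|U|\le m$. We extend it by the boundary values
$$w(\emptyset)=1,\qquad w(U)=0\quad\text{for }|U|=m+1 .$$
Write $U+z$ and $U-z$ for adding and removing an element. Define
$$\|w\|^2=\sum_{1\le|U|\le m}\frac{w(U)^2}{\binom{m-1}{|U|-1}},\qquad f(w,z)=\frac12\sum_{\substack{U\not\ni z\\0\le|U|\le m}}\frac{\big(w(U)-w(U+z)\big)^2}{\binom m{|U|}}.$$
Gradients and Hessians refer to this inner product, which becomes the standard one after rescaling the coordinates. The loss is a non-negative convex quadratic, and $f(0,z)=1/2$.

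To check smoothness, note that for fixed $z$ the pairs $\{U,U+z\}$ are disjoint. On each pair, apply
$$\frac{(u-v)^2}{A+B}\le\frac{u^2}A+\frac{v^2}B\tag{9}$$
with $A=\binom{m-1}{k-1}$, $B=\binom{m-1}{k}$ and $k=|U|$, so that $A+B=\binom mk$. Increments vanish on boundary sets, and the corresponding term is then omitted. This shows $\nabla^2f\preceq I$.

For $k=|U|$, differentiation gives
$$\nabla f(w,z)(U)=\begin{cases}\dfrac km\big(w(U)-w(U+z)\big),&z\notin U,\\[2mm]\dfrac{m+1-k}m\big(w(U)-w(U-z)\big),&z\in U.\end{cases}\tag{10}$$

Let $S$ have $n$ distinct elements. Then $\nabla R_S(w)=Lw/(mn)$, where
$$(Lw)(U)=k\sum_{z\in S\setminus U}\big(w(U)-w(U+z)\big)+(m+1-k)\sum_{z\in S\cap U}\big(w(U)-w(U-z)\big).$$
The Hessian of $R_S$ is $L/(mn)$, with all boundary values set to zero.

The operator $L$ never couples a subset of $S$ with a set not contained in $S$. Suppose that on one of these two classes $w(U)=\phi_{|U|}$. Then on that class, with $i=|U\cap S|$,
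$$(Lw)(U)=k(n-i)(\phi_k-\phi_{k+1})+(m+1-k)\,i\,(\phi_k-\phi_{k-1}).\tag{11}$$

Finally, set $p_k=\binom mk/\binom nk$ for $0\le k\le m$, and $p_{m+1}=0$. These numbers satisfy
$$(n-k)p_{k+1}=(m-k)p_k,\qquad 0\le k\le m.\tag{12}$$

### C.2 The smallest eigenvalue

The off-diagonal entries of $L$ are non-positive. Suppose that a vector $\varphi$ with positive coordinates and zero boundary values satisfies $L\varphi\ge\lambda\varphi$ coordinatewise. Gershgorin's theorem, applied to $\operatorname{diag}(\varphi)^{-1}L\operatorname{diag}(\varphi)$, then shows that every eigenvalue of $L$ is at least $\lambda$. We use
$$\varphi(U)=\begin{cases}k\,p_k,&U\subseteq S,\\(n+1-k)\,p_k,&U\not\subseteq S,\end{cases}\qquad k=|U|.$$

If $U\subseteq S$, then $i=k$. Equations (11) and (12) give
$$\begin{aligned}(L\varphi)(U)&=kp_k\big[(n-k)k-(k+1)(m-k)+(m+1-k)k-(k-1)(n+1-k)\big]\\&=(n+1-m)\varphi(U).\end{aligned}$$

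If $U\not\subseteq S$, then $i\le k-1$. Put $\psi_k=(n+1-k)p_k$. By (12),
$$\psi_k-\psi_{k+1}=(n+1-m)p_k,\qquad 0\le k\le m.\tag{13}$$
Therefore
$$\begin{aligned}(L\varphi)(U)&=(n+1-m)\big[k(n-i)p_k-(m+1-k)\,i\,p_{k-1}\big]\\&=(n+1-m)\,p_k\,\big[kn-i(n+1)\big]\\&\ge(n+1-m)\varphi(U).\end{aligned}$$

So every eigenvalue of $L$ is at least $n+1-m$. The vector $\varphi(U)\mathbf 1\{U\subseteq S\}$ attains this value. The smallest eigenvalue of $\nabla^2R_S$ is thus $(n+1-m)/(mn)=1/\kappa_m$.

### C.3 The minimizer and its errors

We claim that
$$W_S^*(U)=p_{|U|}\,\mathbf 1\{U\subseteq S\}.$$
This vector has the prescribed boundary values. For $U\not\subseteq S$, every term of $(LW_S^*)(U)$ is zero. For $U\subseteq S$, the two terms of (11) equal $k(n-m)p_k$ and $-k(n-m)p_k$ by (12). So the gradient vanishes.

*Training loss.* If $m=n$, then $p_0=\dots=p_n=1$, and the loss is zero for every $z\in S$. If $m<n$, then
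$$p_k-p_{k+1}=\frac{n-m}n\cdot\frac{\binom mk}{\binom{n-1}k}.$$
So for $z\in S$,
$$2f(W_S^*,z)=\sum_{k=0}^m\frac{\binom{n-1}k}{\binom mk}(p_k-p_{k+1})^2=\frac{n-m}n\sum_{k=0}^m(p_k-p_{k+1})=\frac{n-m}n.$$

*Test loss.* For $z\notin S$, telescoping (13) gives
$$2f(W_S^*,z)=\sum_{k=0}^m\frac{\binom nk}{\binom mk}p_k^2=\sum_{k=0}^mp_k=\frac{n+1}{n+1-m}.$$

*Stability.* The minimizers for $S$ and $S_1$ differ only on the subsets of $S$ containing $z_1$ and the subsets of $S_1$ containing $z_0$. Since $p_k=\frac mn\binom{m-1}{k-1}/\binom{n-1}{k-1}$,
$$\|W_S^*-W_{S_1}^*\|^2=2\sum_{k=1}^m\frac{\binom{n-1}{k-1}}{\binom{m-1}{k-1}}p_k^2=\frac{2m}n\sum_{k=1}^mp_k=\frac{2m^2}{n(n+1-m)}.$$
This proves (4).

### C.4 Independent sampling

A uniform sample of size $n$ has a repetition with probability at most $n^2/(2N)$. On any sample, $R_S$ is a non-negative, $1$-smooth convex quadratic. So GD with a fixed step size in $(0,2)$ converges to a minimizer.

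By (10), GD from $0$ changes only coordinates indexed by sets of observed examples. The three quantities in (4) therefore depend only on which of $z_0,\dots,z_n$ coincide, and not on $N$. There are finitely many such patterns, and the pattern with no coincidence has probability tending to one. This proves the convergence of the expectations. It also holds after restriction to $G$, since $G$ contains that pattern.

If $m=n$, any sample is contained in a set of $n$ distinct examples. The minimizer for that set interpolates the sample. $\square$

The argument of C.4 applies unchanged to all the quadratic examples below. Suppose such an example has condition number at most $\kappa$ on distinct samples, with training loss $a$ and test loss $b>0$ there. Then for every $\delta>0$,
$$\Gamma_\delta(n,\kappa)\ge b/a-1.\tag{14}$$
If every individual loss has condition number at most $\kappa$, then (14) also holds for $\delta=0$.

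## Appendix D: Strongly Convex Objective: Proof of Theorem 10

Theorem 4 gives all the upper bounds. Parts (i) and (ii) then follow from Theorem 9, (5) and (14). We prove the lower bound in (iii) over three ranges of $\kappa$.

**The range $1\le\kappa\le\kappa_{n-1}$.** By (5),
$$\Psi(n,\kappa_m)=\frac{m(2n+1-m)}{(n-m)(n+1-m)}.$$
Choose $m\le n-2$ with $\kappa_m\le\kappa\le\kappa_{m+1}$. Since $\Psi$ increases with $\kappa$,
$$\frac{\Psi(n,\kappa)}{\Gamma_\delta(n,\kappa)}\le\frac{\Psi(n,\kappa_{m+1})}{\Psi(n,\kappa_m)}\le\frac{m+1}m\cdot\frac{n+1-m}{n-1-m}\le6 .$$
The integer $m$ is within one of $(n+1)\kappa/(n+\kappa)$. If $\kappa\to\infty$ and $\kappa/n^2\to0$, then both $m$ and $n-m$ tend to infinity, and the ratio tends to one.

**The range $\kappa_{n-1}\le\kappa\le\frac{95}{96}n^2$.** For all $\kappa<n^2$ we have
$$\Psi(n,\kappa)\le\frac{4n^4}{n^2-\kappa}.\tag{15}$$
In this range, $\Psi\le384n^2$, while $\Gamma_\delta\ge\Psi(n,\kappa_{n-1})=n(n+1)/2-1\ge n^2/2$.

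**The range $\frac{95}{96}n^2\le\kappa<n^2$.** Set $s=4(1-\kappa/n^2)$, so $0<s\le1/24$. Take the example with $m=n$, and add to every loss the term
$$\frac{3s}{n^3}\sum_{1\le|U|\le n}\frac{|U|\,w(U)^2}{\binom{n-1}{|U|-1}}.$$
The new loss is $(1+6s/n^2)$-smooth. On distinct samples, $n^2\nabla^2R_S=L+V$, where $V$ multiplies coordinate $U$ by $6s|U|/n$. We bound its smallest eigenvalue as in C.2.

For $U\subseteq S$, formula (11) maps the sequence $k$ to $k$ and the sequence $k^2$ to $k(4k-2n-1)$. Take $\varphi=k-sk^2/n$, which lies in $[k/2,k]$. Then
$$(L+V)\varphi=\varphi+\frac{sk}n(2n+1-3k)+\frac{6sk}n\varphi\ge(1+2s)\varphi .$$

For $U\not\subseteq S$, put $l=n+1-k$ and take $\varphi=l+sl^2/n$, which lies in $[l,3l/2]$. This sequence decreases in $k$, so (11) is smallest at $i=k-1$. At that value, (11) coincides with the formula for subsets of $S$, with $l$ in place of $k$. Hence
$$(L+V)\varphi\ge\varphi+\frac{sl}n(n+2-3k)+\frac{6sk}n\varphi\ge\Big(1+\frac{2s}3\Big)\varphi .$$

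For $n\ge5$, the condition number is therefore at most
$$\frac{n^2+6s}{1+2s/3}\le n^2\Big(1-\frac s4\Big)=\kappa .$$

Let $v(U)=\mathbf 1\{U\subseteq S\}$ be the old minimizer, and let $w$ be the new one. Since $k\binom nk=n\binom{n-1}{k-1}$, the new objective equals $3s/n$ at $v$. So $a\le3s/n$. The objective is non-negative and $n^{-2}$-strongly convex, which gives $\frac12\|w-v\|^2\le3sn$. Applying (6) to the old loss, which is at most the new one, gives
$$\sqrt b\ge\sqrt{(n+1)/2}-\sqrt{3sn}\ge\sqrt{n/8}.$$
Thus $b/a\ge n^2/(24s)\ge2$, and
$$\Gamma_\delta(n,\kappa)\ge\frac{n^2}{48s}=\frac{n^4}{192(n^2-\kappa)}.$$
Comparison with (15) completes the proof. $\square$

## Appendix E: Strongly Convex Loss: Proof of Theorem 11

**Upper bound.** For $\kappa\le n^2/2$, Theorem 4 gives $\Gamma_0\le5(\kappa/n+\kappa^2/n^2)$. For $\kappa>n^2/2$ we have $\kappa\le2\kappa^2/n^2$. It therefore suffices to prove $\Gamma_0\le8\kappa$ for all $\kappa$.

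Let $w_j$ minimize $R_j$. By A.1, the loss $f_2$ is almost surely $\gamma$-strongly convex. Its minimizer $u$ then satisfies $\frac\gamma2\|w-u\|^2\le f_2(w)$ for all $w$. Hence
$$\|w_0-w_1\|^2\le\frac4\gamma\big(f_2(w_0)+f_2(w_1)\big).$$
The example $z_2$ belongs to both $S_0$ and $S_1$, so $\epsilon_{\rm stab}\le8\epsilon_{\mathbf c}/\gamma$. Since $\mathbb Ef_0(w_1)=\epsilon_{\mathbf c}$, inequality (6) gives
$$\sqrt{\mathbb Ef_0(w_0)}\le(1+2\sqrt\kappa)\sqrt{\epsilon_{\mathbf c}}.$$
This implies $\Gamma_0\le8\kappa$.

**Lower bound of order $\kappa/n$.** The example with $m=1$ is $f(w,z)=\frac12\|w-e_z\|^2$. It gives $\Gamma_0\ge2/(n-1)$.

For $\kappa>1$, take
$$f(w,z)=\frac{\kappa-1}2(w_z-1)^2+\frac12\|w\|^2 .$$
On a distinct sample, the minimizer has observed coordinates equal to $t=(\kappa-1)/(\kappa-1+n)$, and all others equal to zero. So $a=(\kappa-1)(1-t)/2$ and $b\ge(\kappa-1)/2$. By (14), $\Gamma_0\ge(\kappa-1)/n$. The two examples together give $\Gamma_0\ge\kappa/(2n)$.

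**Lower bound of order $\min\{\kappa^2/n^2,\kappa\}$.** Put $\ell=(\kappa-1)/(n+1)$. If $\ell<1$, then $\kappa^2/n^2\le2\kappa/n$, and the previous bound suffices. Assume that $\ell\ge1$.

Use the coordinates and boundary values of C.1 with $m=n$, but with new weights. Writing $k=|U|$, set
$$\|w\|^2=\sum_{1\le|U|\le n}\frac{w(U)^2}{\sqrt k\binom nk},$$
$$f(w,z)=\frac12\sum_{\substack{U\not\ni z\\0\le|U|\le n}}\frac{\sqrt{k+1}}{(n+1)\binom nk}\big(w(U)-w(U+z)\big)^2+\frac{\|w\|^2}{2(\kappa-1)}.$$
The first term is $1$-smooth by (9), because
$$\frac{\sqrt{k+1}}{(n+1)\binom nk}\Big[\sqrt k\binom nk+\sqrt{k+1}\binom n{k+1}\Big]=\frac{\sqrt{k(k+1)}+n-k}{n+1}\le1 .$$
So every loss has condition number at most $\kappa$.

On a distinct sample, the minimizer vanishes outside the subsets of $S$. By uniqueness and symmetry, it equals some $u_{|U|}$ on those subsets, with $u_0=1$. The sequence $u$ minimizes
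$$Q(u)=\sum_{k=0}^{n-1}\Big(1-\frac kn\Big)\sqrt{k+1}\,(u_k-u_{k+1})^2+\frac1\ell\sum_{k=1}^n\frac{u_k^2}{\sqrt k},$$
and the training and test losses satisfy
$$2(n+1)a=Q(u),\qquad 2(n+1)b\ge\sum_{k=0}^n\sqrt{k+1}\,u_k^2 .$$

Let $K=\min\{\lceil\ell\rceil,n\}$. Compare $u$ with the sequence $(1-k/K)_+$ if $\lceil\ell\rceil\le n$, and with the constant sequence $1$ otherwise. In both cases,
$$Q(u)\le\frac{3\sqrt K}\ell\le\frac6{\sqrt K}.$$
For $j\le n/2$, Cauchy–Schwarz gives
$$(1-u_j)^2\le Q(u)\sum_{k<j}\frac2{\sqrt{k+1}}\le24\sqrt{j/K}.$$
So $u_j\ge1/2$ for all $0\le j\le K/96^2$. It follows that $2(n+1)b\ge c_1K^{3/2}$ for an absolute constant $c_1>0$. By (14),
$$\Gamma_0+1\ge\frac ba\ge\frac{c_1}3K\ell\ge\frac{c_1}3\min\{\ell^2,n\ell\}.$$
In this range $\Gamma_0\ge(\kappa-1)/n\ge1$, so $\Gamma_0\ge(\Gamma_0+1)/2$. Since $\ell\ge\kappa/(2n)$, the lower bound follows. $\square$
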